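# Tensor Completion with Trained Subspaces under Arbitrary Sampling: Efficient Rates and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tensor of fixed order $D$ and fixed rank whose fibers lie in known $K$-dimensional subspaces has only $O(K)$ parameters. We ask how much of this saving an efficient algorithm can realize when the entries are bounded and are sampled independently from an arbitrary distribution. We construct noiseless rank-one instances on which statistical query learners need either superpolynomially many queries or the precision of $K^{D-o(1)}$ samples to predict exact values. Linear regression, which ignores the rank, needs $O(K^D)$. The same threshold holds for low-degree tests on an associated testing problem. Assuming that this problem is equally hard for all polynomial-time tests, we determine two rates up to a factor $K^{o(1)}$. First, predicting most entries of a noiseless rank-one tensor of side $I$ exactly takes $\min(I,K^D)$ samples, so the rank and the subspaces give no combined saving. Second, for $I\ge K^D$, the optimal mean squared error from $m$ samples with Gaussian noise of variance $\sigma^2$ is $\min\{1,\,N/m+\min(\sigma\sqrt{N/m},\,\sigma^2N^2/m)\}$, where $N=K^{D/2}$. The lower bounds take $m$ and $I$ polynomial in $K$. The upper bounds are unconditional, and one semidefinite program attains the whole error curve.**

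***Index Terms*—tensor completion, subspace information, sample complexity, arbitrary sampling, semidefinite programming, statistical-computational gap**

## I. Introduction

Auxiliary data often reveal, for each mode of an incomplete tensor, a subspace that contains its fibers. Long, Zhu, Liu, Comon and Liu [1] proposed to train such subspaces first and then to complete a low rank core inside them. For a $D$th-order tensor of side $I$ and fixed rank, low rank alone leaves $O(I)$ unknowns. Subspaces of dimension $K$ alone leave $K^D$. Together they leave $O(K)$, and the purpose of the method is to use both.

The analysis in [1] is a Rademacher bound. It uses no property of the sampling distribution, which matters in recommendation and cold start problems, where observations are far from uniform. It decays as $m^{-1/2}$ in the number $m$ of observations and gives no exact recovery. The resulting count $O(R\log K)$ for rank $R$ treats the Frobenius norm of the core as a constant, so it does not tell how many observations are needed when the entries are of order one.

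Under uniform sampling, exact recovery and $1/m$ rates are known in many settings [2], [3], [5], [7]. For arbitrary sampling, three questions remain.

- Can an efficient method combine the rank and the subspaces to recover entries exactly?
- Is the slow rate $m^{-1/2}$ an artifact of the Rademacher analysis?
- Which convex model is optimal among efficient methods?

We answer all three for fully shared subspaces, under one explicit hardness hypothesis. We prove the corresponding hardness for statistical query algorithms and for low-degree tests.

### A. Contributions

1) We construct noiseless rank-one instances with a computational threshold at $K^D$ samples, for every $D\ge2$ (Theorem 2). This is the square of the familiar threshold $K^{D/2}$. For matrices it is a gap between $K$ and $K^2$.

2) We give a semidefinite model and bound its error for all subspaces, sampling distributions and Gaussian noise levels (Theorem 1). The tensor must be bounded, but no incoherence or condition number enters.

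3) Under the hypothesis, no polynomial-time estimator improves on the bounds of Theorem 1 by a power of $K$, even if it knows the sampling distribution and may output a tensor of any rank (Theorem 3). For squared error this requires $I\ge K^D$.

Table I shows three consequences. Its middle column follows from standard parameter counting and covering arguments, e.g. [22], and is quoted for comparison.

**TABLE I.** Worst-case number of samples up to $K^{o(1)}$, for fixed $D$ and rank, $K^D\le I\le K^{O(1)}$ and $K^{-O(1)}\le\varepsilon\le c$. Optimality in the last column assumes Hypothesis 1.

| Goal | Unlimited time | Polynomial time |
|---|---|---|
| Small constant squared error, $\sigma\le1$ | $K$ | $K^{D/2}$ |
| Exact outside a small constant fraction of entries, $\sigma=0$ | $K$ | $K^D$ |
| Squared error $\varepsilon$, $\sigma=1$ | $K/\varepsilon$ | $\min(K^{D/2}/\varepsilon^2,\ K^D/\varepsilon)$ |

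### B. Paper organization

Section II fixes the setting and reviews earlier work. Section III presents the convex model and the upper bounds. Section IV presents the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Notations and preliminaries

### A. Notations

The order $D\ge2$ is fixed, $2\le K\le I$, and $N=K^{D/2}$. Positive constants $c,C$ depend only on $D$ and may change between lines. The symbol $\otimes$ denotes the tensor or Kronecker product, and $\mathbf I$ is an identity matrix. We set $\operatorname{sgn}0=1$.

Algorithms may be randomized. They perform real arithmetic, comparisons, $\exp$, $\log$ and Gaussian sampling at unit cost.

### B. Preliminaries on completion with subspaces

**Definition 1:** (**Instance**) An instance of rank $R$ consists of known matrices $\mathbf A_1,\dots,\mathbf A_D\in\mathbb R^{I\times K}$, a distribution $\mu$ on $\{1,\dots,I\}^D$, and an unknown tensor $\mathcal T$ whose entries lie in $[-1,1]$ and whose unfoldings satisfy
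$$\operatorname{rank}\mathbf T_{(d)}\le R,\qquad \operatorname{col}(\mathbf T_{(d)})\subseteq\operatorname{col}(\mathbf A_d).$$
We observe $m\ge2$ independent pairs $(\omega_t,v_t)$, where $\omega_t\sim\mu$ and $v_t=\mathcal T(\omega_t)+e_t$. The noise $e_t\sim\mathcal N(0,\sigma^2)$ is independent of $\omega_t$.

This is the fully shared case of [1].

**Definition 2:** (**Errors**) For an estimate $\mathcal X$,
$$\operatorname{MSE}(\mathcal X)=\mathbb E_{\omega\sim\mu}(\mathcal X(\omega)-\mathcal T(\omega))^2,\qquad \operatorname{Miss}(\mathcal X)=\mu\{\omega:\mathcal X(\omega)\ne\mathcal T(\omega)\}.$$

**Definition 3:** (**Restricted algorithms**) A statistic of $n$ samples has *order $\ell$* if it is a sum of functions that each depend on at most $\ell$ samples and are square integrable under the null distribution. Polynomials of degree $\ell$ are examples.

The statistical query oracle $\operatorname{VSTAT}(n)$ [18] receives a $[0,1]$-valued function of one sample. If its mean is $p$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

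We use two published results.

**Lemma 1:** (Optimal design [19], [20]) Every $n$-dimensional space of functions on a finite set has a basis $f_1,\dots,f_n$ that is orthonormal for some probability measure $\pi$ and satisfies $\sum_if_i^2\le n$ pointwise. With $2n$ in place of $n$ in this bound, the basis can be computed in polynomial time.

**Lemma 2:** ([21, Theorem 1], for the squared loss) Let $\mathbb F$ be a class of functions and $T$ a function, all bounded by $B$ in absolute value. With independent uniform signs $\epsilon_t$, put
$$\mathfrak R_m(\mathbb F)=\sup_{\omega_1,\dots,\omega_m}\mathbb E\sup_{f\in\mathbb F}\frac1m\Big|\sum_t\epsilon_tf(\omega_t)\Big|.$$
For independent $\omega_t\sim\mu$, with probability at least $1-\beta$ every $f\in\mathbb F$ satisfies
$$\mathbb E_\mu(f-T)^2\le\frac2m\sum_t(f-T)^2(\omega_t)+C\Big(\mathfrak R_m(\mathbb F)^2\log^3m+\frac{B^2\log(1/\beta)}m\Big).$$

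### C. Related works

*1) Uniform sampling:* For matrices with incoherent subspaces, a number of entries nearly linear in $K$ suffices for exact recovery [2], with sharp extensions to noise in [3]. For tensors, Yu and Xi [4] and Li and Ng [5] use side information to reach sample sizes nearly linear in $I$. Without side information, Barak and Moitra [6] obtain the threshold $I^{3/2}$ for $D=3$. Foster and Risteski [7] obtain the fast rate $\tilde O(R^2I^{3/2}/m)$ against orthogonal tensors of rank $R$.

*2) Arbitrary sampling:* Distribution-free bounds of order $m^{-1/2}$ for matrices with side information appear in [8], [9]. For coordinate features, bounds related to our Lemma 3 come from the refutation of semirandom XOR formulas [10], [11], with a weaker dependence on the accuracy at odd order. Our proof uses the Cauchy–Schwarz and partial transposition step found in [6], the energy identity of the least mean squares filter [23], and a standard matrix supermartingale [24].

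*3) Lower bounds:* The closest work is that of Hsieh and Kothari [12]. They prove a low-degree threshold near $K^D$ for real polynomial systems with dense Gaussian coefficients, by rescaling a planted solution. Hiding a regression vector in a direction of small variance also underlies [13], [14]. We borrow this idea. These works use Gaussian measurements with a modified covariance, whereas an entry of a tensor is a rank-one measurement, so a different construction is needed.

Ours is a hidden direction construction in the sense of [15]. Singular hidden distributions were treated in [16], and the passage from moment bounds to statistical queries follows [17]. We know of no earlier lower bound above $K^{D/2}$ for completion of tensors of fixed rank with subspace information.

## III. Proposed method

### A. Model development

Split the modes into three groups. The group $G_1$ holds the first $\lfloor D/2\rfloor$ modes, $G_2$ the next $\lfloor D/2\rfloor$, and $G_3$ the remaining mode, if any. Put $k_j=2K^{|G_j|}$, so that
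$$k_1=k_2\ge k_3,\qquad \sqrt{k_1k_2k_3}=\sqrt8\,N .$$

Apply the algorithm of Lemma 1 to the space $\bigotimes_{d\in G_j}\operatorname{col}(\mathbf A_d)$ and divide the basis by $\sqrt{k_j}$. For an empty group this space consists of the constants. Each position $\omega$ then has feature vectors $\mathbf x,\mathbf y,\mathbf z$, one for each group, of norm at most one. Under the three design measures,
$$\mathbb E\,\mathbf x\mathbf x^{\mathrm T}=\mathbf I/k_1,\qquad \mathbb E\,\mathbf y\mathbf y^{\mathrm T}=\mathbf I/k_2,\qquad \mathbb E\,\mathbf z\mathbf z^{\mathrm T}=\mathbf I/k_3.\tag{1}$$

Let $\mathbb B$ be the set of tensors $\mathcal X(\omega)=\mathbf x^{\mathrm T}\boldsymbol\Phi(\mathbf y\otimes\mathbf z)$ for which there are symmetric matrices $\mathbf P_1,\mathbf P_2,\mathbf P_3,\mathbf S$ with
$$\begin{gathered}
\begin{pmatrix}\mathbf P_1&\boldsymbol\Phi\\ \boldsymbol\Phi^{\mathrm T}&\mathbf S\end{pmatrix}\succeq0,\qquad \mathbf x^{\mathrm T}\mathbf P_1\mathbf x\le1,\quad \mathbf y^{\mathrm T}\mathbf P_2\mathbf y\le1,\quad \mathbf z^{\mathrm T}\mathbf P_3\mathbf z\le1,\\
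(\mathbf I\otimes\mathbf z)^{\mathrm T}\mathbf S(\mathbf I\otimes\mathbf z)\preceq\mathbf P_2,\qquad (\mathbf y\otimes\mathbf I)^{\mathrm T}\mathbf S(\mathbf y\otimes\mathbf I)\preceq\mathbf P_3
\end{gathered}\tag{2}$$
for all feature vectors, and with
$$(\mathbf v\otimes\mathbf w)^{\mathrm T}\mathbf S(\mathbf v'\otimes\mathbf w')=(\mathbf v\otimes\mathbf w')^{\mathrm T}\mathbf S(\mathbf v'\otimes\mathbf w)\tag{3}$$
for all vectors $\mathbf v,\mathbf v',\mathbf w,\mathbf w'$. The set $\mathbb B$ is convex and symmetric, and its members have entries in $[-1,1]$.

With $B=R^{\lceil D/2\rceil/2}$, our model is
$$\min_{\mathcal X}\ \frac1m\sum_{t=1}^m(\mathcal X(\omega_t)-v_t)^2\qquad\text{s. t. }\ \mathcal X\in B\,\mathbb B.\tag{4}$$

### B. Solutions and computational complexity

Problem (4) is a semidefinite program of size polynomial in $I$ and $m$. Averaging (2) with (1) gives
$$\operatorname{tr}\mathbf P_j\le k_j,\qquad \operatorname{tr}\mathbf S\le k_2k_3,\tag{5}$$
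so the feasible set is bounded. The point $\boldsymbol\Phi=0$, $\mathbf P_j=\mathbf I/2$, $\mathbf S=\mathbf I/4$ satisfies (3), and satisfies (2) with constant slack. The ellipsoid method therefore finds, in polynomial time, a feasible $\hat{\mathcal X}$ whose objective is within $1/m$ of the minimum.

### C. Upper bounds on sample complexity

**Lemma 3:** The set $B\,\mathbb B$ contains every tensor $\mathcal T$ allowed by Definition 1, and
$$\mathfrak R_m(\mathbb B)\le9\sqrt{\frac{N\log(1+4K^D)}m}.$$

*Proof:* See Appendix A.

Define
$$\psi(m,\sigma)=\min\Big\{1,\ \frac Nm+\min\Big(\sigma\sqrt{\frac Nm},\ \frac{\sigma^2N^2}m\Big)\Big\}.\tag{6}$$

**Theorem 1:** The following hold for every instance of rank $R$.

(a) Model (4) gives $\mathbb E\operatorname{MSE}(\hat{\mathcal X})\le CR^{\lceil D/2\rceil}\log^4(mK)\,\psi(m,\sigma)$.

(b) If $\sigma=0$, a polynomial-time estimator that ignores the rank has $\mathbb E\operatorname{Miss}\le K^D/(m+1)$.

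(c) If $\sigma=0$ and $R=1$, a polynomial-time estimator that ignores the subspaces has $\mathbb E\operatorname{Miss}\le2DI/(m+1)$.

*Proof:* See Appendix B.

Parts (b) and (c) are elementary, and the method in (c) is well known, see e.g. [25]. We record them because the next section gives matching lower bounds.

## IV. Limits on the effect of subspace information

### A. A hard rank-one instance

The plan is to sample only where a product of $D$ linear forms is very small. We choose the forms so that this region resembles a Gaussian in all moments below order $2D$, up to a small error.

Let $\xi$ denote a point of $\mathbb C\cong\mathbb R^2$, and let $\mathbb E_\gamma$ denote expectation under the standard Gaussian measure on this plane.

**Lemma 4:** There are $0<r_0<r_1$ and a bounded function $w\ge0$ supported on $[r_0,r_1]$ such that $\mathbb E_\gamma\,w(|\xi|)|\xi|^{2j}=\mathbb E_\gamma|\xi|^{2j}$ for $j=0,\dots,D-1$.

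*Proof:* See Appendix C.

Fix such a $w$, put $\delta_0=2^{1-D}(r_0/r_1)^D$, and let $0<\delta\le\delta_0$. Given a sign $s$, draw $\xi=re^{\mathrm i\theta}$ in three steps.

1) Draw $r$ from the law of the Gaussian radius reweighted by $w$.
2) Put $\varphi=\arcsin\big(2^{D-1}(r_1/r)^D\delta s\big)$. Note that $|\sin\varphi|\le\delta/\delta_0$.
3) Choose $\theta$ uniformly among the $2D$ values $(\varphi+2\pi j)/D$ and $(\pi-\varphi+2\pi j)/D$, where $0\le j<D$.

Let $\kappa=\lfloor K/2\rfloor$, and identify the first $2\kappa$ coordinates of $\mathbb R^K$ with $\mathbb C^\kappa$. We define two laws of a pair $(\mathbf a,s)\in\mathbb R^K\times\{\pm1\}$. In both, $s$ is uniform.

- Under $Q$, the vector $\mathbf a$ is standard Gaussian and independent of $s$.
- Under $P_{\mathbf u}$, for a unit vector $\mathbf u\in\mathbb C^\kappa$, the coordinate $\mathbf u^*\mathbf a$ equals the above $\xi$. The component of $\mathbf a$ orthogonal to this plane is an independent standard Gaussian.

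Consider the real linear forms
$$f_d(\mathbf a)=r_1^{-1}\operatorname{Im}\big(e^{\mathrm i\pi(d-1)/D}\,\mathbf u^*\mathbf a\big),\qquad d=1,\dots,D.$$
The identity $\sin D\theta=2^{D-1}\prod_{j=0}^{D-1}\sin(\theta+\pi j/D)$ shows that, under $P_{\mathbf u}$,
$$|f_d(\mathbf a)|\le1,\qquad\prod_{d=1}^Df_d(\mathbf a)=\delta s.\tag{7}$$
Thus $\delta s$ is a noiseless entry of a bounded rank-one tensor, at a position whose feature vector in every mode is $\mathbf a$.

### B. Unconditional lower bounds

Let $H_0$ be the law $Q^{\otimes n}$ of $n$ samples. Let $H_1$ be the law $P_{\mathbf u}^{\otimes n}$ with $\mathbf u$ uniform on the sphere. Put
$$n_*=\min\{K^{D/2}/\delta^2,\ K^D\}.$$

**Theorem 2:** Let $0<\delta\le\delta_0$.

(a) If $\ell\le K/(8D)$ and $\alpha:=Cn\ell^{D-1}/n_*\le1/2$, every statistic $f$ of order $\ell$ satisfies
$$(\mathbb E_{H_1}f-\mathbb E_{H_0}f)^2\le2\alpha\operatorname{Var}_{H_0}f.$$

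(b) Fix $\tau\in(0,1)$ and let $9\le n\le K^{-\tau}n_*$. Suppose a learner accesses $P_{\mathbf u}$ only through at most $\exp(K^{\tau/(3D)})$ queries to $\operatorname{VSTAT}(n)$, and outputs any function $h(\mathbf a)$. With probability $1-o(1)$ over $\mathbf u$ and the learner as $K\to\infty$, there are valid oracle answers for which
$$P_{\mathbf u}\{|h(\mathbf a)-\delta s|\ge\delta\}\ge1/3.$$

*Proof:* See Appendix C.

For $\delta\le K^{-D/4}$ the threshold is $K^D$.

### C. Optimality among efficient methods

To pass to all efficient algorithms, we assume that Theorem 2 predicts their behavior on this one problem.

**Hypothesis 1:** Fix $\tau>0$, and let $\delta$ and $n$ depend on $K$, with $K^{-O(1)}\le\delta\le\delta_0$ and $n\le K^{-\tau}n_*$. For every test running in time polynomial in $K$, the acceptance probabilities under $H_0$ and $H_1$ differ by $o(1)$. The test may be given a bounded number of numerical parameters depending on $K$.

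**Theorem 3:** Assume Hypothesis 1. Fix $\tau\in(0,1)$, let $m,I\le K^{O(1)}$ and $\sigma\ge0$ depend on $K$, and put $m'=K^\tau m$. Consider any polynomial-time estimator, which may know $\mu$ and $\sigma$. For all large $K$ the following hold.

(a) If $\sigma=0$, some instance of rank one has
$$\mathbb E\operatorname{Miss}\ge c\,\min\Big\{1,\frac{\min(I,K^D)}{m'}\Big\}.$$

(b) If $I\ge K^D$, some instance of rank one has $\mathbb E\operatorname{MSE}\ge c\,\psi(m',\sigma)$.

*Proof:* See Appendix D.

### D. Discussions

*1) Exact recovery:* Under Hypothesis 1, parts (b) and (c) of Theorem 1 are together optimal at rank one, up to $K^{o(1)}$. When $K^D\ge I$, even perfectly trained subspaces do not improve the worst-case exponent of exact completion. When $K^D\le I$, low rank does not improve it.

*2) Slow rates:* For $\sigma=1$ and $K^{D/2}\le m\le K^{3D/2}$, the rate (6) is of order $\sqrt{K^{D/2}/m}$. Under the conditions of Theorem 3(b), decay as $m^{-1/2}$ is therefore unavoidable in this range. The $1/m$ rate begins only when unconstrained regression on the core becomes competitive.

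*3) Scope:* Hypothesis 1 is not derived from a standard complexity assumption. Lattice methods can defeat bounds like Theorem 2 when the hidden variable is discrete [26], which is why the radius $r$ has a density. The hard sampling distributions are strongly dependent across modes, so our lower bounds do not apply to uniform sampling. They do apply to the partially shared model of [1], since its private component may be zero.

## V. Conclusions

For bounded tensors of fixed order and rank with fully shared subspaces, we have given efficient error bounds under arbitrary sampling, together with matching conditional lower bounds when $I\ge K^D$. In that regime $K^{D/2}$ samples give approximate completion, while exact completion takes $K^D$, although the tensor has $O(K)$ parameters. Two problems remain open: to base Hypothesis 1 on a standard assumption, and to determine the rates for $I<K^D$ beyond exact completion at rank one.

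## Appendix A: Proof of Lemma 3

**Containment.** We may assume $\mathcal T\ne0$. View it as $\mathcal T(i,j,k)$, with one index for each group. Its fibers in $j$ span a space of dimension $R_2\le R^{|G_2|}$, and its fibers in $k$ span one of dimension $R_3\le R^{|G_3|}$. Let $(b_\alpha)$ and $(c_\beta)$ be the bases of these spaces given by Lemma 1. Then
$$\mathcal T(i,j,k)=\sum_{\alpha,\beta}a_{\alpha\beta}(i)\,b_\alpha(j)\,c_\beta(k).$$
Each $a_{\alpha\beta}$ is a linear combination of fibers in $i$. By orthonormality, $\sum_{\alpha,\beta} a_{\alpha\beta}(i)^2$ is an average of squared entries, so it is at most one.

Write $a_{\alpha\beta}=\langle\mathbf u_{\alpha\beta},\mathbf x\rangle$, $b_\alpha=\sqrt{R_2}\langle\mathbf v_\alpha,\mathbf y\rangle$ and $c_\beta=\sqrt{R_3}\langle\mathbf w_\beta,\mathbf z\rangle$. Let the block matrix in (2) be the sum of the outer squares of the stacked vectors $(\mathbf u_{\alpha\beta};\mathbf v_\alpha\otimes\mathbf w_\beta)$. Put $\mathbf P_2=\sum\mathbf v_\alpha\mathbf v_\alpha^{\mathrm T}$ and $\mathbf P_3=\sum\mathbf w_\beta\mathbf w_\beta^{\mathrm T}$. Then $\mathbf S=\mathbf P_2\otimes\mathbf P_3$, and (2) and (3) hold. Hence $\mathcal T\in\sqrt{R_2R_3}\,\mathbb B\subseteq B\,\mathbb B$.

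**A martingale inequality.** Let $\mathbf M_t$ be $n\times n$ matrices determined by $\epsilon_1,\dots,\epsilon_{t-1}$, and let $\eta>0$. We claim that there is a random $Z\ge0$ with $\mathbb EZ\le\log(1+n)$ such that, for all $\mathbf P\succeq0$ simultaneously,
$$2\sum_t\epsilon_t\operatorname{tr}(\mathbf P\mathbf M_t)\le\frac\eta2\sum_t\operatorname{tr}\big(\mathbf P(\mathbf M_t\mathbf M_t^{\mathrm T}+\mathbf M_t^{\mathrm T}\mathbf M_t)\big)+\frac{2Z\operatorname{tr}\mathbf P}\eta.\tag{8}$$

Put $\mathbf H_t=(\mathbf M_t+\mathbf M_t^{\mathrm T})/2$ and $\mathbf Y=\sum_t(\eta\epsilon_t\mathbf H_t-\eta^2\mathbf H_t^2/2)$. The Golden–Thompson inequality and $\cosh x\le e^{x^2/2}$, applied one step at a time, give $\mathbb E\operatorname{tr}e^{\mathbf Y}\le n$. Take $Z=\log(1+\operatorname{tr}e^{\mathbf Y})$. Then $\mathbf Y\preceq Z\mathbf I$, and (8) follows from $2\mathbf H_t^2\preceq\mathbf M_t\mathbf M_t^{\mathrm T}+\mathbf M_t^{\mathrm T}\mathbf M_t$.

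**An energy inequality.** If $m<2k_1$, then $m<4N$, and the lemma follows from $\mathfrak R_m(\mathbb B)\le1$. Otherwise put $h=k_1/m\le1/2$.

Fix positions with features $\mathbf x_t,\mathbf y_t,\mathbf z_t$, and write $\mathbf E_t=\mathbf y_t\mathbf z_t^{\mathrm T}$. Define third-order tensors by $\Theta_0=0$ and
$$\Theta_t=\Theta_{t-1}+h\,\mathbf x_t\otimes(\epsilon_t\mathbf E_t-\mathbf B_t),$$
where the matrix $\mathbf B_t$ is the contraction of $\Theta_{t-1}$ with $\mathbf x_t$ in the first mode.

Identify $\mathbf y\mathbf z^{\mathrm T}$ with $\mathbf y\otimes\mathbf z$. A matrix $\mathbf V\succeq0$ then defines a semi-inner product on matrices. Extend it to tensors by summing over slices, and put
$$J(\mathbf V)=h^{-1}\|\Theta_m\|_{\mathbf V}^2+\sum_t\|\mathbf B_t\|_{\mathbf V}^2 .$$
If $\|\mathbf E_t\|_{\mathbf V}\le1$ for all $t$, then
$$\begin{aligned}\|\Theta_t\|_{\mathbf V}^2-\|\Theta_{t-1}\|_{\mathbf V}^2&\le2h\langle\mathbf B_t,\epsilon_t\mathbf E_t-\mathbf B_t\rangle_{\mathbf V}+2h^2(1+\|\mathbf B_t\|_{\mathbf V}^2)\\&\le2h\epsilon_t\langle\mathbf B_t,\mathbf E_t\rangle_{\mathbf V}-h\|\mathbf B_t\|_{\mathbf V}^2+2h^2.\end{aligned}$$
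Summing over $t$ gives
$$J(\mathbf V)\le2k_1+2\sum_t\epsilon_t\langle\mathbf B_t,\mathbf E_t\rangle_{\mathbf V}.\tag{9}$$
By (2), this applies to
$$J_0=J(\mathbf I),\qquad J_2=J(\mathbf P_2\otimes\mathbf I),\qquad J_3=J(\mathbf I\otimes\mathbf P_3),\qquad J(\mathbf S).$$

**Reduction to $J(\mathbf S)$.** The block matrix in (2) is the second moment matrix of an auxiliary random pair $(\mathbf u,\mathbf W)$. Thus $\mathcal X(\omega_t)$ is the mean of $\langle\mathbf u,\mathbf x_t\rangle\langle\mathbf W,\mathbf E_t\rangle$. The recursion gives
$$\sum_t\epsilon_t\langle\mathbf u,\mathbf x_t\rangle\langle\mathbf W,\mathbf E_t\rangle=h^{-1}\langle\mathbf u\otimes\mathbf W,\Theta_m\rangle+\sum_t\langle\mathbf u,\mathbf x_t\rangle\langle\mathbf W,\mathbf B_t\rangle .$$
Average over the auxiliary pair, and use Cauchy–Schwarz, (2) and (5):
$$\Big|\sum_t\epsilon_t\mathcal X(\omega_t)\Big|^2\le\Big(\frac{\operatorname{tr}\mathbf P_1}h+\sum_t\mathbf x_t^{\mathrm T}\mathbf P_1\mathbf x_t\Big)J(\mathbf S)\le2mJ(\mathbf S).\tag{10}$$

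**Bounding the energies.** Let $L=\log(1+4K^D)$. Suprema below are over the feasible set. Since $\mathbf B_t$ is determined by the earlier signs, (9) gives $\mathbb EJ_0\le2k_1$.

Next, $\langle\mathbf B_t,\mathbf E_t\rangle_{\mathbf P_2\otimes\mathbf I}=\operatorname{tr}(\mathbf P_2\mathbf M_t)$ with $\mathbf M_t=\mathbf B_t\mathbf z_t\mathbf y_t^{\mathrm T}$. Here
$$\mathbf M_t\mathbf M_t^{\mathrm T}\preceq\mathbf B_t\mathbf B_t^{\mathrm T},\qquad \mathbf M_t^{\mathrm T}\mathbf M_t\preceq\|\mathbf B_t\|_{\mathrm F}^2\,\mathbf y_t\mathbf y_t^{\mathrm T}.$$
So (9) and (8) with $\eta=1$ give $J_2\le2k_1+(J_2+J_0)/2+2k_2Z$. Therefore $\mathbb E\sup J_2\le10k_1L$. By symmetry, $\mathbb E\sup J_3\le10k_1L$.

Finally, let $\mathbf e_k$ be the coordinate vectors and put
$$\mathbf M'_t=\sum_k(\mathbf B_t\mathbf e_k\otimes\mathbf z_t)(\mathbf y_t\otimes\mathbf e_k)^{\mathrm T}.$$
Condition (3) gives $\langle\mathbf B_t,\mathbf E_t\rangle_{\mathbf S}=\operatorname{tr}(\mathbf S\mathbf M'_t)$. Moreover,
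$$\mathbf M'_t\mathbf M_t'^{\mathrm T}\preceq\mathbf B_t\mathbf B_t^{\mathrm T}\otimes\mathbf z_t\mathbf z_t^{\mathrm T},\qquad \mathbf M_t'^{\mathrm T}\mathbf M'_t\preceq\mathbf y_t\mathbf y_t^{\mathrm T}\otimes\mathbf B_t^{\mathrm T}\mathbf B_t .$$
By (2), their traces against $\mathbf S$ are at most $\|\mathbf B_t\|^2_{\mathbf P_2\otimes\mathbf I}$ and $\|\mathbf B_t\|^2_{\mathbf I\otimes\mathbf P_3}$. Hence (8) and (9) give
$$J(\mathbf S)\le2k_1+\frac\eta2(J_2+J_3)+\frac{2k_2k_3Z'}\eta,\qquad \mathbb EZ'\le L.$$
With $\eta=\sqrt{k_2k_3/k_1}$ we obtain $\mathbb E\sup J(\mathbf S)\le14L\sqrt{k_1k_2k_3}\le40NL$. By (10), $\mathfrak R_m(\mathbb B)\le\sqrt{80NL/m}$. ∎

## Appendix B: Proof of Theorem 1

(a) Put $\Delta=\hat{\mathcal X}-\mathcal T$ and $\|\Delta\|_m^2=m^{-1}\sum_t\Delta(\omega_t)^2$. Since $\mathcal T$ is feasible,
$$\|\Delta\|_m^2\le\frac2m\sum_te_t\Delta(\omega_t)+\frac1m.\tag{11}$$
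We bound the right side in two ways.

The term involving $\mathcal T$ has mean zero. For the term involving $\hat{\mathcal X}$, take the supremum over $B\,\mathbb B$, condition on the $|e_t|$, and use the contraction principle. As $\mathbb E\max_t|e_t|\le\sigma\sqrt{2\log(2m)}$, this gives
$$\mathbb E\|\Delta\|_m^2\le2\sigma\sqrt{2\log(2m)}\,B\,\mathfrak R_m(\mathbb B)+1/m .$$

On the other hand, the vector $(\Delta(\omega_t))_t$ lies in a subspace of dimension at most $K^D=N^2$ that depends only on the positions. If $\boldsymbol\Pi$ projects onto it, (11) implies $\|\Delta\|_m^2\le(4\|\boldsymbol\Pi\mathbf e\|^2+2)/m$. Hence
$$\mathbb E\|\Delta\|_m^2\le(4\sigma^2N^2+2)/m .$$

Integrating the tail bound of Lemma 2 gives
$$\mathbb E\operatorname{MSE}(\hat{\mathcal X})\le2\,\mathbb E\|\Delta\|_m^2+CB^2\big(\mathfrak R_m(\mathbb B)^2\log^3m+1/m\big).$$
Lemma 3 and the trivial bound $\operatorname{MSE}\le4B^2$ finish the proof.

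(b) Output any tensor in $\bigotimes_d\operatorname{col}(\mathbf A_d)$ that fits the observations. Each entry is a linear function of the Kronecker product of its $D$ feature rows, a vector in $\mathbb R^{K^D}$. A miss requires the test vector to lie outside the span of the observed vectors. Among $m+1$ vectors, at most $K^D$ lie outside the span of the others. Exchangeability gives the bound.

(c) Associate with each position its incidence vector in $\{0,1\}^{DI}$. On the nonzero entries of a rank-one tensor, $\log|\mathcal T|$ is linear in this vector over $\mathbb R$, and the sign bit is linear over $\mathbb F_2$.

Suppose the test vector lies, over both fields, in the span of the vectors of the observed nonzero entries. Then each of its indices occurs in a nonzero entry. Its value is therefore nonzero and is determined by the two linear systems. In all other cases output zero.

A miss requires a nonzero entry whose vector is outside one of the two spans. The argument in (b), applied over each field, gives the bound. ∎

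## Appendix C: Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Let $w\ge0$ range over bounded functions with compact support in $(0,\infty)$. The vectors $(\mathbb E_\gamma\,w(|\xi|)|\xi|^{2j})_{j<D}$ form a convex cone. If the Gaussian moment vector were outside it, separation would give a nonzero polynomial $p$ with
$$\mathbb E_\gamma\,p(|\xi|^2)\le0\le\mathbb E_\gamma\,w(|\xi|)p(|\xi|^2)\qquad\text{for all such }w.$$
The second inequality forces $p\ge0$ on $(0,\infty)$, which contradicts the first. ∎

Both parts of Theorem 2 follow from the next estimate.

**Lemma 5:** For $1\le t\le K/(8D)$, the signed measure $M_t=\mathbb E_{\mathbf u}(P_{\mathbf u}-Q)^{\otimes t}$ has a density with respect to $Q^{\otimes t}$. Its squared $L^2$ norm is at most $(Ct^D/n_*)^t$.

*Proof:* The law $P_{\mathbf u}$ is singular, so we first smooth it. For $0<\lambda<1$, replace $\theta$ by $\theta+\vartheta/D$, where the independent angle $\vartheta\in(-\pi,\pi]$ has the Poisson kernel law $\mathbb Ee^{\mathrm ik\vartheta}=\lambda^{|k|}$.

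Given $(r,s)$, the law of $\theta$ has period $2\pi/D$. The smoothed law therefore has the following bounded density with respect to $Q$:
$$L_{\mathbf u}=1+\sum_{k\in\mathbb Z}\lambda^{|k|}g_k(\mathbf u^*\mathbf a,s).$$
Here $g_0=w(r)-1$, and for $k\ne0$,
$$g_k=w(r)\,\frac{e^{-\mathrm ik\varphi}+e^{-\mathrm ik(\pi-\varphi)}}2\,e^{\mathrm ikD\theta}.$$

All $|g_k|$ are at most $C$. For $k=\pm1$ the fraction equals $\mp\mathrm i\sin\varphi$, so $|g_{\pm1}|\le C\delta$.

Fix $s$. A polynomial of degree $j$ on the plane has angular frequencies at most $j$. So for $k\ne0$, the function $g_k$ is orthogonal to all polynomials of degree below $|k|D$. The angular average of a polynomial of degree below $2D$ is a polynomial in $r^2$ of degree below $D$. So by Lemma 4, $g_0$ is orthogonal to all polynomials of degree below $2D$.

Let $\mathbf u'$ be an independent copy of $\mathbf u$, and put
$$\rho=|\mathbf u^*\mathbf u'|,\qquad \chi=\mathbb E_Q(L_{\mathbf u}-1)(L_{\mathbf u'}-1).$$
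Multiplying the complex coordinates of $\mathbf a$ by a unit scalar preserves $Q$. Hence terms with different $k$ are orthogonal. Up to a rotation of the plane, $\mathbf u^*\mathbf a$ and $\mathbf u'^*\mathbf a$ are $\rho$-correlated Gaussians, and conditional expectation multiplies Hermite polynomials of degree $j$ by $\rho^j$. With $\zeta=\rho^2/(1-\rho^2)$, we obtain
$$|\chi|\le C\Big(\rho^{2D}+\delta^2\rho^D+\sum_{k\ge2}\rho^{kD}\Big)\le C\big(\delta^2\zeta^{D/2}+\zeta^D\big).\tag{12}$$

The variable $\rho^2$ has the $\operatorname{Beta}(1,\kappa-1)$ law. For $j=Dt\le K/8$,
$$\mathbb E\zeta^j=\frac{j!}{(\kappa-2)\cdots(\kappa-1-j)}\le\Big(\frac{4j}K\Big)^j .$$
By (12) and the inequalities of Minkowski and Jensen,
$$(\mathbb E|\chi|^t)^{1/t}\le C\big(\delta^2(t/K)^{D/2}+(t/K)^D\big)\le Ct^D/n_* .$$

The smoothed version of $M_t$ has density $\mathbb E_{\mathbf u}(L_{\mathbf u}-1)^{\otimes t}$, whose squared norm is $\mathbb E\chi^t$. The bound is uniform in $\lambda$. Letting $\lambda\to1$ gives
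$$\Big|\int f\,dM_t\Big|\le(Ct^D/n_*)^{t/2}\,\|f\|_{L^2(Q^{\otimes t})}$$
for every bounded continuous $f$. These functions are dense in $L^2$ and determine finite signed measures. The Riesz representation theorem completes the proof. ∎

**Proof of Theorem 2(a).** By Lemma 5, the marginals of $H_1$ on at most $\ell$ samples have square integrable densities. So $\mathbb E_{H_1}f$ is well defined.

Take the Hoeffding decomposition $f=\mathbb E_{H_0}f+\sum_{1\le|S|\le\ell}f_S$. Each $f_S$ depends on the samples in $S$ and has $Q$-mean zero in each argument. Consequently,
$$\operatorname{Var}_{H_0}f=\sum_S\|f_S\|^2,\qquad \mathbb E_{H_1}f_S=\int f_S\,dM_{|S|}.$$
Cauchy–Schwarz and $\binom nt\le(en/t)^t$ give
$$(\mathbb E_{H_1}f-\mathbb E_{H_0}f)^2\le\operatorname{Var}_{H_0}f\,\sum_{t=1}^{\ell}\Big(\frac{eCnt^{D-1}}{n_*}\Big)^t .$$
After renaming $C$, the sum is at most $\sum_{t\ge1}\alpha^t\le2\alpha$. ∎

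**Proof of Theorem 2(b).** Let $t$ be the largest even integer not exceeding $K^{\tau/(2D)}$. Consider a fixed query $\phi$, with mean $q$ under $Q$ and mean $p$ under $P_{\mathbf u}$. Lemma 5 gives
$$\mathbb E_{\mathbf u}(p-q)^t=\int(\phi-q)^{\otimes t}\,dM_t\le\big(q(1-q)\,Ct^D/n_*\big)^{t/2}.$$
If $q(1-q)=0$, then $p=q$ almost surely. In general, if $q$ is not a valid answer, then
$$q(1-q)\le p(1-p)+|p-q|<2n(p-q)^2.$$
By Markov's inequality, this has probability at most $(2Cnt^D/n_*)^{t/2}\le e^{-t}$ for large $K$.

Fix the randomness of the learner and answer every query with its $Q$-mean. The queries and the output $h$ then do not depend on $\mathbf u$. Append the query $\mathbf 1\{\operatorname{sgn}h(\mathbf a)\ne s\}$, whose $Q$-mean is $1/2$.

By a union bound, all answers are valid with probability $1-o(1)$. The tolerance is at most $1/6$, so in that case $P_{\mathbf u}\{\operatorname{sgn}h\ne s\}\ge1/3$. A wrong sign implies $|h-\delta s|\ge\delta$. ∎

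## Appendix D: Proof of Theorem 3

**From an estimator to a test.** Let $\delta$ and $n$ be as in Hypothesis 1, with $1\le n\le I-1$. Let $p\in(0,1]$ satisfy
$$\frac{pm}n\min\Big\{1,\frac{\delta^2}{\sigma^2}\Big\}\le\frac14,\tag{13}$$
where the minimum is $1$ if $\sigma=0$. Given test samples $(\mathbf a_i,s_i)_{i\le n}$, build an input for the estimator as follows.

- Every $\mathbf A_d$ has rows $\mathbf a_1,\dots,\mathbf a_n$, followed by zero rows.
- The distribution $\mu$ gives mass $p/n$ to each position $(i,\dots,i)$ with $i\le n$, and mass $1-p$ to $(I,\dots,I)$.
- Draw $m$ positions from $\mu$. Report $\delta s_i$ at $(i,\dots,i)$ and $0$ at $(I,\dots,I)$, each time adding fresh $\mathcal N(0,\sigma^2)$ noise.

Run the estimator for its allotted time, taking the output $\mathcal X$ to be zero if it fails. Let $F$ be the fraction of $i\le n$ with $\operatorname{sgn}\mathcal X(i,\dots,i)\ne s_i$. The test checks whether $F>1/8$.

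Under $H_0$, the sign $s_i$ affects the input only through the $n_i$ observations of its own position. Given the positions, the features and the other signs, the two possible input laws have total variation distance at most $\sqrt{n_i}\min\{1,\delta/\sigma\}$. This follows from Pinsker's inequality and the trivial bound by $\mathbf 1\{n_i\ge1\}$.

Since $\mathbb En_i=pm/n$, condition (13) makes the average distance at most $1/2$. Each sign is thus wrong with probability at least $1/4$. Hence $\mathbb E_{H_0}F\ge1/4$, and $F>1/8$ has probability at least $1/7$.

If $\mathbb E_{H_1}F\le1/100$, then under $H_1$ the same event has probability at most $0.08$. By Hypothesis 1, we must therefore have $\mathbb E_{H_1}F>1/100$ for all large $K$.

Under $H_1$, by (7), the input is a correctly distributed sample from the rank-one instance
$$\mathcal T(i_1,\dots,i_D)=\prod_df_d(\mathbf a_{i_d}),\qquad \mathbf a_i=0\ \text{ for }i>n.$$
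For this instance, $\operatorname{Miss}\ge pF$ and $\operatorname{MSE}\ge p\delta^2F$. Some realization of it therefore has
$$\mathbb E\operatorname{Miss}\ge p/100,\qquad\mathbb E\operatorname{MSE}\ge p\delta^2/100.\tag{14}$$

It remains to choose the parameters. Put $\beta=K^{-\tau}$, and note that $N\le n_*\le N^2$.

**Part (a).** Take $\delta=\delta_0/\sqrt N$, so that $n_*=N^2$. Take $n=\min\{I-1,\lfloor\beta N^2\rfloor\}$ and $p=\min\{1,n/(4m)\}$. Then (13) holds and $n\ge\beta\min(I,K^D)/2$. So (14) proves (a).

**Part (b).** Here every $n\le\beta N^2$ is less than $I$. Put
$$q=\min\big(\sigma\sqrt{N/m'},\ \sigma^2N^2/m'\big).$$

If $q\le N/m'$, take $\delta=\delta_0$, $n=\lfloor\beta N\rfloor$ and $p=\min\{1,n/(4m)\}$. Then (13) holds, and
$$p\delta^2\ge c\min\{1,N/m'\}\ge c\,\psi(m',\sigma).$$

If $q>N/m'$, take $\delta^2=\delta_0^2\min\{1,q\}$, $n=\lfloor\beta n_*\rfloor$ and $p=1/8$. Then $\delta\ge K^{-O(1)}$. The inequalities $\delta^4\le\sigma^2N/m'$ and $\delta^2\le\sigma^2N^2/m'$ together say that $m'\delta^2/\sigma^2\le n_*$. Hence $m\delta^2/\sigma^2\le\beta n_*\le2n$, which gives (13). Finally,
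$$p\delta^2\ge c\min\{1,q\}\ge c\,\psi(m',\sigma).$$

In both cases (14) proves (b). ∎

## References

[1] Z. Long, C. Zhu, J. Liu, P. Comon, and Y. Liu, "Trainable subspaces for low rank tensor completion: Model and analysis," *IEEE Trans. Signal Process.*, 2022.

[2] M. Xu, R. Jin, and Z.-H. Zhou, "Speedup matrix completion with side information: Application to multi-label learning," in *NeurIPS*, 2013.

[3] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

[4] C. L. Yu and X. Xi, "Tensor completion with nearly linear samples given weak side information," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 2, 2022.

[5] J. Li and M. K. Ng, "Tensor completion using subspace information," arXiv:2609.24501, 2026.

[6] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *COLT*, 2016.

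[7] D. J. Foster and A. Risteski, "Sum-of-squares meets square loss: Fast rates for agnostic tensor completion," in *COLT*, 2019.

[8] K.-Y. Chiang, C.-J. Hsieh, and I. S. Dhillon, "Matrix completion with noisy side information," in *NeurIPS*, 2015.

[9] A. Ledent, R. Alves, Y. Lei, and M. Kloft, "Fine-grained generalization analysis of inductive matrix completion," in *NeurIPS*, 2021.

[10] J. Abascal, V. Guruswami, and P. K. Kothari, "Strongly refuting all semi-random Boolean CSPs," in *SODA*, 2021.

[11] J.-T. Hsieh, P. K. Kothari, and S. Mohanty, "A simple and sharper proof of the hypergraph Moore bound," in *SODA*, 2023.

[12] J.-T. Hsieh and P. K. Kothari, "Algorithmic thresholds for refuting random polynomial systems," in *SODA*, 2022.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *COLT*, 2024.

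[14] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," in *COLT*, 2024.

[15] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[16] I. Diakonikolas, D. M. Kane, L. Ren, and Y. Sun, "SQ lower bounds for non-Gaussian component analysis with weaker assumptions," in *NeurIPS*, 2023.

[17] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *COLT*, 2021.

[18] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, no. 2, 2017.

[19] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

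[20] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, no. 2, 1996.

[21] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *NeurIPS*, 2010.

[22] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[23] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, no. 3, 1996.

[24] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, 2011.

[25] A. Gomez-Leos and O. López, "Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss–Jordan," preprint, 2024.

[26] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *COLT*, 2022.
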